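# First Passage Times in the Linear Resonate-and-Fire Model with Weakly Colored Noise: a $\tau^{3/2}$ Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how the first passage times of a damped harmonic oscillator driven by Ornstein–Uhlenbeck noise approach their white noise limit when the correlation time $\tau$ tends to zero, all other parameters being fixed. For first order dynamics the known answer is a threshold shift proportional to $\sqrt\tau$. For the oscillator we prove that the asymptotic escape rate equals, up to $o(\tau^{3/2})$, the white noise rate for a threshold raised by $c\sqrt{2D}\,\tau^{3/2}$, where $2D$ is the noise intensity. The number $c$ depends on no parameter of the model and satisfies $0<c<0.57$.

For a sharp subthreshold reset of all variables, including the noise, we obtain the survival probability and the mean interspike interval to the same order. There the shift acts only on trajectories that graze the threshold. The Hertz approximation gives a correction to the rate that is linear in $\tau$; the exact rate has no such term.

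## I. Introduction

In a threshold model of a neuron, the interval between two spikes is a first passage time (FPT): the time the voltage needs to get from its reset value to the threshold. Synaptic input has a short but nonzero correlation time $\tau$. It is therefore important to know what error is made when the input is replaced by white noise.

For a voltage obeying a first order equation the answer is classical. Boundary layer analysis shows that the leading correction is of order $\sqrt\tau$. It displaces the threshold by the Milne length $|\zeta(1/2)|\sqrt{D\tau}$ [1]. This rule underlies the theory of integrate-and-fire neurons with fast synapses [2].

Resonant neurons require a second order equation [3]. Verechtchaguina, Sokolov and Schimansky-Geier [4] studied the resonate-and-fire model

$$\dot x=v,\qquad \dot v=-\gamma v-\omega_0^2x+\eta,\qquad \tau\,d\eta=-\eta\,dt+\sqrt{2D}\,dB, \tag{1}$$

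and its white noise version $\tau=0$. Here $B$ is a Brownian motion. They approximated the FPT density in both cases by means of level crossings. Later work has developed such approximations [5], the variance of the number of crossings [6], and the FPT distribution of the underdamped oscillator [7]. For inertial particles the weak noise action has been expanded in powers of $\tau^2$ [8]. To our knowledge, nobody has asked what replaces the Milne length in Eq. (1).

In the present work we answer this question. Fix $\gamma,\omega_0,D>0$, a threshold $b$, and reset values $(x_0,v_0,\eta_0)$ with $x_0<b$. Let $T_\tau$ be the FPT to $b$, and let

$$\kappa_\tau(b)=-\lim_{T\to\infty}T^{-1}\ln P(T_\tau>T),\qquad \delta=\sqrt{2D}\,\tau^{3/2}.$$

We prove that there is a universal number $c\in(0,0.57)$ such that, as $\tau\to0$,

$$\kappa_\tau(b)=\kappa_0(b+c\delta)+o(\delta)=\kappa_0(b)-cK\delta+o(\delta). \tag{2}$$

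Here $-K$ is the right derivative of $\kappa_0$ at $b$, and $0<K<\infty$.

To describe finite times, let $\hat T_\tau$ be the FPT of the *white noise* model with the reset $\big(x_0+\tau v_0,\ v_0+\tau(\eta_0-\gamma v_0-\omega_0^2x_0)\big)$. For the white noise model with the original reset, let $\rho(T)\,db$ be the probability that the maximum over $[0,T]$ lies in $db$ and is attained before time $T$. This density is positive and continuous in $b>x_0$. For every $T>0$ we prove

$$P(T_\tau>T+\tau)=P(\hat T_\tau>T)+c\,\delta\,\rho(T)+o(\delta). \tag{3}$$

For the mean interspike interval we obtain

$$\langle T_\tau\rangle=\langle T_0\rangle+\tau\big(\eta_0\partial_{v_0}-D\partial_{v_0}^2\big)\langle T_0\rangle+c\,\delta\int_0^\infty\rho(T)\,dT+o(\delta). \tag{4}$$

The mechanism is as follows. The voltage in Eq. (1) is a moving average of a white noise voltage, and averaging lowers a maximum. Near a maximum the white noise voltage has the scaling $|t|^{3/2}$ rather than $t^2$, so the loss of height is of order $\tau^{3/2}$.

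The idea of magnifying a path at its maximum comes from work on the discretization of Brownian and Lévy processes [9]. See also [10] for rough fractional Brownian motion. We adapt the splitting argument of Greenwood and Pitman and a construction of Tanaka [11]. Integrated Brownian motion conditioned to stay positive was constructed by other means in [12, 13].

In the derivations we rescale the voltage so that $2D=1$, and we take $\tau$ small. The symbol $\|\cdot\|_q$ denotes the $L^q$ norm of a random variable, $q<\infty$. Positive constants $C$ may change from line to line and depend on $q$ and the fixed parameters, but not on $\tau$.

## II. Exact shape of a trajectory near its maximum

We begin with the free particle, $V=B$ and $X(t)=\int_0^tV$. For an interval $J=[\alpha,\beta]$, let $\mu_J$ be the law of Brownian motion $V$ on $J$ with Lebesgue measure as its initial distribution. Let $M=\max_JX$ be attained at $t_*$, and put

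$$G(s)=M-X(t_*+s).$$

We call the maximum *interior* if $\alpha<t_*<\beta$.

Ties will always be excluded in the same way. Adding to $X$ a multiple $\lambda\chi$ of a smooth bump $\chi\ge0$, supported away from $t=0$, is a Cameron–Martin shift. An event that occurs for at most one $\lambda$ on each line $\{X+\lambda\chi\}$ therefore has probability zero. We call this the *bump argument*. For example, $t_*$ is almost surely unique, since a bump can raise one of two equal maxima.

**The limiting shape.** The pair $(\max_{[0,t]}X-X(t),\,V(t))$ is a strong Markov process. Let $\mathcal Z$ be the set of times at which it equals $(0,0)$. This set has Lebesgue measure zero. It accumulates at $0$, because $X$ immediately takes both signs, and it is unbounded by scaling. Itô's excursion theory therefore applies.

On each excursion interval $(g,d)$, replace $V(t)$ by $V(g+d-t)$. Let $\Xi_+$ be the integral of the resulting velocity. It has the following properties.

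- On each excursion $X$ is maximal at the right end. Hence $\Xi_+(t)\ge X(g)=\max_{[0,g]}X$ for $t\in(g,d)$. Thus $\Xi_+\ge0$ and $\Xi_+(t)\to\infty$.
- By Brownian scaling, $r^{-3/2}\Xi_+(r\,\cdot)$ has the law of $\Xi_+$.

Let $\Xi(s)$, $s\in\mathbb R$, consist of two independent copies of $\Xi_+$, one for each direction of time.

A *germ event* is an event determined by the path on $[-r,r]$ for every $r>0$. Germ events of $\Xi$ have probability $0$ or $1$. Indeed, $\Xi_+$ on $[0,r]$ is determined by $B$ up to the first point of $\mathcal Z$ after $r$. These stopping times decrease to zero, so Blumenthal's law applies to the two driving Brownian motions.

By the reverse martingale theorem, two laws agree on germ events if and only if their total variation distance on $[-r,r]$ tends to zero with $r$. We now show that $G$ has the germ law of $\Xi$.

**Splitting at the maximum.** Stop the free particle at an independent exponential time $e$. Let $g$ be the last point of $\mathcal Z$ before $e$, and let $I=\{X(e)<X(g)\}$. Up to a null set, $I$ is the event that the maximum over $[0,e]$ is interior. On $I$ it is attained at $g$.

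By excursion theory, the path before $g$ is independent of the increments on $[g,e]$, and the latter determine $I$. The path before $g$ consists of a Poisson process of excursions, observed for an independent exponential amount of local time. Its law is unchanged if the order of these excursions is reversed. Consequently $X(g)-X(g-s)$, $0\le s\le g$, has the law of $\Xi_+$ stopped at $g>0$. Given $I$, the two halves of $G$ are thus independent, and the left half has the germ law of $\Xi_+$.

Next, any germ property of $G$ that holds almost surely on $I$ also holds for $\mu_J$-almost every path with an interior maximum. To see this, take $\alpha>0$, so that the law of $B$ on $J$ is equivalent to $\mu_J$. Given such a path on $J$, the velocity on $[0,\alpha]$ is a Brownian bridge, which has full support. So with positive conditional probability $e>\beta$ and the maximum over $J$ is also the maximum over $[0,e]$. A failure with positive $\mu_J$-measure would therefore give a failure on $I$ with positive probability.

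Every almost sure germ property of $\Xi_+$ thus holds for the left half under $\mu_J$. The map $V(t)\mapsto-V(\alpha+\beta-t)$ preserves $\mu_J$ and exchanges the halves, so the same is true of the right half. Using intervals with rational ends, it is also true of the right half on $I$.

Given $I$, each half is therefore close to $\Xi_+$ in total variation on short intervals. By independence the pair is close to $\Xi$. We transfer this to $\mu_J$ once more and obtain the following.

*Under any probability for which the law of $V$ on $J$ is absolutely continuous with respect to $\mu_J$ and the maximum is almost surely interior,*

$$d_{\rm TV}\big(G|_{[-r,r]},\,\Xi|_{[-r,r]}\big)\to0\qquad(r\to0). \tag{5}$$

Conditioning preserves absolute continuity. Hence Eq. (5) remains true after conditioning on any event of positive probability.

**A tail estimate.** We also need to control

$$w_\varepsilon=\sup_{|t-t_*|\le\varepsilon}|V(t)-V(t_*)|.$$

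The probability that a free particle with a fixed initial state stays below a higher level up to time $d$ is $O(d^{-1/4})$ [12, 14]. By scaling and monotonicity in the initial state, for $a\ge0$,

$$P\Big(ut+\int_0^tB\le a\ \text{ for all }t\le d\Big)\le C\Big(\frac{u^2+a^{2/3}}{d}\Big)^{1/4}. \tag{6}$$

Divide $J$ into cells of length $\varepsilon$. Suppose that $t_*$ is at distance at least $4\varepsilon$ from both ends of $J$ and lies in the cell $[t,t+\varepsilon]$. Let $\Omega$ be the oscillation of $V$ on $U=[t-\varepsilon,t+2\varepsilon]$. Then $w_\varepsilon\le\Omega$. Since $V(t_*)=0$, we also have $|V|\le\Omega$ on $U$, and $X$ varies by at most $3\varepsilon\Omega$ there.

Given $V$ on $U$, its continuations to the left and right are independent Brownian motions, of durations $d_-,d_+\ge2\varepsilon$. By Eq. (6), the probability that $X$ exceeds $\max_UX$ on neither side is at most

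$$C(\Omega^2+\varepsilon)^{1/2}(d_-d_+)^{-1/4}.$$

The admissible values of $V(t)$ have Lebesgue measure at most $2\Omega$, and $\Omega/\sqrt\varepsilon$ has a Gaussian tail. The cell therefore contributes at most $C\varepsilon(d_-d_+)^{-1/4}e^{-y^2/C}$ to the measure of $\{w_\varepsilon>y\sqrt\varepsilon\}$. Summing over the cells gives

$$\mu_J\big(\alpha+4\varepsilon\le t_*\le\beta-4\varepsilon,\ w_\varepsilon>y\sqrt\varepsilon\big)\le C\sqrt{\beta-\alpha}\;e^{-y^2/C}. \tag{7}$$

## III. Resonate-and-fire: colored noise as a filter

We return to Eq. (1) and from now on set $X=x+\tau v$ and $V=\dot X$. Direct differentiation gives

$$dV=(-\gamma V-\omega_0^2X)\,dt+dB. \tag{8}$$

Thus $X$ is a white noise voltage, and its FPT is $\hat T_\tau$. Put $X(t)=x_0$ for $t<0$. Solving $\tau\dot x=X-x$ yields

$$x(t+\tau)=\int k(s)\,X(t+\tau s)\,ds,\qquad k(s)=e^{s-1}\mathbf 1_{\{s\le1\}}. \tag{9}$$

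The kernel $k$ has mass one and mean zero. The equation $\tau\dot x=X-x$ also shows that $x$ cannot reach $b$ from below while $X<b$. In particular $T_\tau\ge\hat T_\tau$.

Equation (9) also holds for the stationary solution, with $X$ stationary on the whole line. Everything in this section applies to that solution as well.

**Size of the loss of height.** For $J=[\alpha,\beta]\subset(0,\infty)$ let

$$M=\max_JX,\qquad N=\max_{[\alpha,\beta+\tau]}x,\qquad R(t)=x(t+\tau)-X(t).$$

Then $M-N\le|R(t_*)|$. We call $J$ a *block* if $\beta-\alpha\le\ell$, where $\ell=\min(\alpha,1)$. The following estimates are uniform over blocks.

The density of $V(\alpha)$ is at most $C\ell^{-1/2}$. The supremum over $J$ of the absolute drift in Eq. (8) has a Gaussian tail. Truncate this drift at $\pm\theta y$ and remove it by Girsanov's theorem. The Cauchy–Schwarz inequality shows that the event in Eq. (7) has probability at most

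$$Ce^{-\theta^2y^2/C}+e^{\theta^2y^2/2}\big(Ce^{-y^2/C}\big)^{1/2}.$$

For small $\theta$ this is again a Gaussian tail. If $t_*$ is within $4\varepsilon$ of an end of $J$, then $w_\varepsilon$ is bounded by the oscillation of $V$ on a fixed interval of length $6\varepsilon$. Hence $\|w_\varepsilon\|_q\le C\sqrt\varepsilon$ for $\varepsilon\le\ell/10$.

Since $k$ has mean zero,

$$R(t)=\int k(s)\,\big[X(t+\tau s)-X(t)-\tau sV(t)\big]\,ds.$$

At $t=t_*$ and for $\tau|s|\le\ell/10$, the bracket is at most $\tau|s|\,w_{\tau|s|}$ in absolute value. For other $s$ its norm is at most $C(1+|s|)$, and these $s$ contribute at most $C(\tau/\ell)^{3/2}$. Therefore

$$\|R(t_*)\|_q\le C\ell^{-3/2}\delta. \tag{10}$$

For a block of length $\tau$ the same bound holds for $\sup_J|R|$, because only oscillations on fixed intervals are needed. Any fixed $J$ is a finite union of blocks, so for it $\|R(t_*)\|_q=O(\delta)$.

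**Limit of the loss of height.** Define

$$W=\min_{t\in\mathbb R}\int k(s)\,\Xi(t+s)\,ds,\qquad c=\langle W\rangle. \tag{11}$$

Because $\Xi\ge0$ and $\Xi(s)\to\infty$ in both directions, the integral is positive, lower semicontinuous in $t$, and tends to infinity with $|t|$. Hence $W>0$.

Fix $J$, suppose that $X$ does not depend on $\tau$ in a neighborhood of $J$, and condition on an event on which the maximum is interior. By Girsanov's theorem Eq. (5) applies. For small $r$ we may therefore couple $G$ with $\Xi$ so that they agree on $[-r,r]$ with probability close to one.

As $\tau\to0$, $x$ converges uniformly to $X$ near $J$. The point at which $N$ is attained then tends to $t_*$. Near that point, times outside $[t_*-r,t_*+r]$ have exponentially small weight in Eq. (9). On the coupling event,

$$\frac{M-N}{\delta}=\min_{|t|\le r/2\tau}\int_{|t+s|\le r/\tau}k(s)\,\frac{\Xi(\tau(t+s))}{\tau^{3/2}}\,ds+o(1)$$

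in probability. By scaling, the minimum has the same law with $\Xi(t+s)$ in place of the fraction. That minimum tends to $W$, since the truncated integrals increase with $r/\tau$ and are uniformly large for large $|t|$.

Now let $r\to0$. The conditioning event was arbitrary. Hence, given an interior maximum, for every random variable $\Lambda$ that does not depend on $\tau$,

$$\big(\Lambda,\ (M-N)/\delta\big)\Rightarrow(\Lambda,W),\qquad W\text{ independent of }\Lambda. \tag{12}$$

Equation (10) and Fatou's lemma show that $0<c<\infty$.

**Moving a maximum to the threshold.** We need Eq. (12) on the rare event that $M$ is close to $b$. Let $\varphi\ge0$ be smooth, compactly supported in $(0,\infty)$, and equal to $1$ on $[\alpha,\beta+\tau]$. Put

$$\psi=(1+\tau\partial_t)(\partial_t^2+\gamma\partial_t+\omega_0^2)\varphi,\qquad |\psi|^2=\int\psi^2dt,\qquad \xi=|\psi|^{-2}\int\psi\,dB.$$

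Replacing $dB$ by $dB+a\psi\,dt$ adds $a\varphi$ to $x$ and $a(\varphi+\tau\dot\varphi)$ to $X$. It adds $a$ to each of $M$, $N$ and $\xi$. Write $\Phi^a$ for the value of a functional $\Phi$ after this shift.

The Gaussian variable $\xi$ is independent of the remaining components of the noise. Its density $p$ is at most $|\psi|$. Integrating over $\xi$ gives the exact identity

$$\langle\Phi\rangle=\Big\langle\int\Phi^a\,p(\xi+a)\,da\Big\rangle. \tag{13}$$

For fixed $\varphi$, as $\tau\to0$, the variable $\xi$ converges in $L^2$ to its white noise version $\xi_0$, and $p$ converges uniformly to $p_0$.

## IV. Survival probability and mean interspike interval

Consider the difference

$$\begin{aligned}\Delta(T)&=P(T_\tau>T+\tau)-P(\hat T_\tau>T)\\&=P(\hat T_\tau\le T,\ T_\tau>T+\tau)-P(\hat T_\tau>T,\ T_\tau\le T+\tau).\end{aligned} \tag{14}$$

We first bound it uniformly in $T$ and then compute its limit.

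**A uniform bound.** For a set of times $A$ of total length $|A|$,

$$P(x<b\text{ on }A)\le Ce^{-|A|/C}. \tag{15}$$

Indeed, let $H=\int_A(x-b)_+dt$. The transfer function of Eq. (1) is bounded uniformly in $\tau$, so $H$ is a Lipschitz function of the noise with constant $C\sqrt{|A|}$. For $t\ge1$ the mean of $x(t)$ is bounded and its variance is bounded below, so $\langle H\rangle\ge(|A|-1)/C$. Gaussian concentration [15], applied to the event $H=0$, gives Eq. (15).

Cover $(0,T]$ by dyadic blocks up to time $1$ and by unit blocks afterwards, truncating the last one. The first event in the second line of Eq. (14) implies $N<b\le M$ for one of these blocks.

For a given block choose $\varphi$ supported in $[\alpha-\ell/2,\beta+2]$, with $|\psi|\le C\ell^{-5/2}$. After the shift, $N<b\le M$ holds only for $a\in[b-M,b-N)$. Let $E$ be the event that $x<b$ on the part of $[0,T]$ outside the support of $\varphi$. The shift does not affect $E$. Equations (10), (13) and (15) give

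$$P(N<b\le M,\ E)\le|\psi|\,\|R(t_*)\|_2\,P(E)^{1/2}\le C\delta\,\ell^{-4}e^{-T/C}. \tag{16}$$

Early blocks, for which $\ell=\alpha$, need a second bound. Put $d=(b-x_0)/4$. If $M-\xi\le b-d$, then $\xi+a\ge d$ throughout the range of $a$. Hence

$$P(N<b\le M)\le\|R(t_*)\|_2\Big[p(d)+|\psi|\,P(M-\xi>b-d)^{1/2}\Big]\le C\delta\,e^{-1/(C\ell)}. \tag{17}$$

To check the last step, note that the shift moves $X(\alpha)$ by $a$, while $X(\alpha)$ has standard deviation at most $C\ell^{3/2}$. Thus $|\psi|\ge\ell^{-3/2}/C$, which bounds $p(d)$ and $P(|\xi|>d)$. Moreover $X(0)\le b-3d$, so $M>b-2d$ requires a velocity of at least $d/(2\ell)$.

The geometric mean of the two bounds is at most $C\delta e^{-1/(C\ell)}e^{-T/C}$. Summing over blocks bounds the first term of Eq. (14) by $C\delta e^{-T/C}$. It also shows that, for $t_0<T$,

$$P(\hat T_\tau\le t_0,\ T_\tau>T+\tau)\le\delta\,\epsilon(t_0),\qquad \epsilon(t_0)\to0\ \text{ as }t_0\to0, \tag{18}$$

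locally uniformly in $b>x_0$.

For the second term and $T\ge2\tau$, take the block $J=[T-\tau,T]$ and put $N'=\max_{[T,T+\tau]}x$. The event implies $M<b\le N'$ and $x<b$ on $[0,T]$. Also $N'-M\le\sup_J|R|$. The same two estimates therefore apply with $(N',M)$ in place of $(M,N)$. For $T<2\tau$ both events imply $\hat T_\tau\le3\tau$, which has probability $o(\delta)$. Altogether,

$$|\Delta(T)|\le C\delta\,e^{-T/C}\qquad(T\ge0). \tag{19}$$

**The limit.** Fix $0<t_0<T$ and take $J=[t_0,T]$. Let $A_0$ be the event that $X<b$ on $[0,t_0]$. By Eq. (18), up to an error of at most $\delta\epsilon(t_0)$, the difference $\Delta(T)$ equals

$$P(A_0,\,N<b)-P(A_0,\,M<b)=\delta\langle\Theta_\tau\rangle,\qquad \Theta_\tau=\frac1\delta\int_{b-M}^{b-N}\mathbf 1^a_{A_0}\,p(\xi+a)\,da.$$

The integral is oriented. When it is positive, its range has length at most $|R(t_*)|$. When it is negative, every contributing path belongs to the second event in Eq. (14), so the contributing values of $a$ have measure at most $\sup_{[T-\tau,T]}|R|$. Thus $\Theta_\tau$ is bounded in every $L^q$.

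The process $X$ differs from the white noise voltage $X_0$ with the original reset by a smooth deterministic term of order $\tau$. A deterministic change of the noise on $[0,t_0/2]$, of size $O(\tau)$, removes this term for $t\ge t_0/2$. Its Cameron–Martin density is $1+O(\tau)$ in every $L^q$. It therefore preserves the moment bounds and changes $\langle\Theta_\tau\rangle$ by $O(\tau)$. We may thus assume that $X=X_0$ for $t\ge t_0/2$.

Since $N\to M$, all shifted paths in the integral converge uniformly to $X^*=X_0+(b-M)\varphi$. By the bump argument, $X^*$ almost surely has no local maximum of height exactly $b$ outside $J$. Its velocity at the ends of $J$ is almost surely nonzero. The indicator is therefore eventually constant, and the integrand converges, uniformly in probability, to

$$\Lambda=p_0(\xi_0+b-M)\,\mathbf 1\{X^*<b\text{ on }[0,t_0]\}.$$

There are three cases.

1. If $t_*=t_0$, then $X^*$ exceeds $b$ just before $t_0$, and $\Theta_\tau$ is eventually zero.

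2. If $t_*=T$, then $V(T)>0$. Since $\dot x\to V$ uniformly near $T$, eventually $N=x(T+\tau)$. Hence $\Theta_\tau+\Lambda R(T)/\delta\to0$ in probability on this event, and so in $L^1$. The Gaussian variable $R(T)/\delta$ is bounded in $L^2$. Its mean, and its covariance with $\int\chi\,dB$ for smooth $\chi$, are $O(\tau^2/\delta)$ because $k$ has mean zero. It therefore tends to zero weakly in $L^2$, and this case contributes nothing.

3. If the maximum is interior, Eq. (12) and uniform integrability give the contribution $c\rho_{t_0}(T)$, where $\rho_{t_0}(T)=\langle\Lambda\,\mathbf 1\{t_0<t_*<T\}\rangle$.

By Eq. (13) with $\tau=0$, $\rho_{t_0}(T)$ is the density at $b$ of $\max_{[0,T]}X_0$ on the event that this maximum is attained in $(t_0,T)$. It is continuous in $b$ by bounded convergence. It is positive, because the event $\{X_0<b\text{ on }[0,t_0],\ X_0(T)<b<M\}$ has positive probability.

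As $t_0\downarrow0$, these densities increase to $\rho(T)$. By Eq. (18) and $c>0$, the convergence is locally uniform in $b$. Hence $\rho(T)$ is positive and continuous in $b$, and $\Delta(T)/\delta\to c\rho(T)$. *This proves Eq. (3).*

Equation (19) allows us to integrate over $T$. Since $P(T_\tau\le\tau)=o(\delta)$,

$$\langle T_\tau\rangle=\tau+\langle\hat T_\tau\rangle+c\,\delta\int_0^\infty\rho(T)\,dT+o(\delta),$$

with a finite positive integral. In the original units, the white noise mean $u(x_0,v_0)=\langle T_0\rangle$ satisfies the backward equation

$$D\partial_{v_0}^2u-(\gamma v_0+\omega_0^2x_0)\partial_{v_0}u+v_0\partial_{x_0}u=-1\qquad(x_0<b).$$

It is smooth by Hörmander's theorem [16]. Expanding in the displaced reset gives

$$\tau+\langle\hat T_\tau\rangle=u+\tau(\eta_0\partial_{v_0}-D\partial_{v_0}^2)u+O(\tau^2).$$

*This proves Eq. (4).*

## V. Escape rate

The rate involves the limit $T\to\infty$ before $\tau\to0$, so it needs a separate argument. We use the stationary solution and write $Z_t=(X,V)(t)$ and $Z^\tau_t=(X,V,x)(t)$. Both are Markov processes with nondegenerate Gaussian laws.

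**Leading eigenfunctions.** In the coordinates $(x,v,\sqrt\tau\,\eta)$, the covariance matrix of $Z^\tau_t$ tends to a nonsingular diagonal matrix as $\tau\to0$. The covariances at lag $L$ are at most $Ce^{-L/C}$. We can therefore fix $L\ge2$, independent of $\tau$, such that all canonical correlations at lag $L$ are at most $1/\sqrt3$ for both processes. By Nelson's theorem [17], conditional expectation across this lag is a contraction from $L^2$ to $L^4$, in either direction of time.

Define the operator $\mathcal K_\tau$ on $L^2$ of the stationary law by

$$(\mathcal K_\tau g)(Z_L^\tau)=\big\langle g(Z_0^\tau)\,\mathbf 1\{x<b\text{ on }[0,L]\}\ \big|\ Z_L^\tau\big\rangle.$$

Define $\mathcal K_0$ in the same way with $Z$ and $X$. Their kernels are dominated by the square integrable Gaussian kernels without absorption, so the operators are compact. The kernels are positive between subthreshold states, because Gaussian bridges have full support.

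By Jentzsch's theorem [18], a compact integral operator with a positive kernel has a simple, strictly dominant positive eigenvalue, with positive eigenfunctions for the operator and its adjoint. Call the eigenvalues $\lambda_\tau,\lambda_0$ and the eigenfunctions $g_\tau,g_0$, normalized to mean one. Let $h$ be the adjoint eigenfunction of $\mathcal K_0$. The eigenfunctions vanish above the respective threshold.

At time $L$ after a sharp reset, the surviving trajectories have a bounded nonzero density with respect to the stationary law. This is because the covariance at time $L$ is strictly smaller than the stationary one. Thus $\kappa_\tau$ exists, does not depend on the reset, and satisfies $\lambda_\tau=e^{-\kappa_\tau L}$. From $T_\tau\ge\hat T_\tau$ we get $\lambda_0\le\lambda_\tau\le1$.

Nelson's inequality gives $\|g_\tau\|_4\le\lambda_0^{-1}\|g_\tau\|_2$. Interpolation with $\|g_\tau\|_1=1$ then gives $\|g_\tau\|_4\le\lambda_0^{-3}$. Likewise $g_0,h\in L^4$.

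Put $\bar g_\tau(Z_0)=\langle g_\tau(Z_0^\tau)\,|\,Z_0\rangle$. The events $\{x<b\text{ on }[0,L]\}$ and $\{X<b\text{ on }[0,L]\}$ differ with probability $o(1)$. By Hölder's inequality and the Markov property,

$$\lambda_\tau\bar g_\tau=\mathcal K_0\bar g_\tau+o(1)\quad\text{in }L^2.$$

Compactness of $\mathcal K_0$ shows that every sequence $\tau\to0$ has a subsequence along which $\bar g_\tau$ converges in $L^2$. The limit is a nonnegative eigenfunction with mean one. Pairing with $h$ identifies its eigenvalue as $\lambda_0$. Hence

$$\lambda_\tau\to\lambda_0,\qquad \bar g_\tau\to g_0\ \text{ in }L^2. \tag{20}$$

**An exact expression for the difference.** The eigenvalue equations give

$$\begin{aligned}\lambda_\tau^2\lambda_0\langle\bar g_\tau h\rangle&=\big\langle g_\tau(Z_0^\tau)h(Z_{3L})\,\mathbf 1\{x<b\text{ on }[0,2L],\ X<b\text{ on }[2L,3L]\}\big\rangle,\\ \lambda_\tau\lambda_0^2\langle\bar g_\tau h\rangle&=\big\langle g_\tau(Z_0^\tau)h(Z_{3L})\,\mathbf 1\{x<b\text{ on }[0,L],\ X<b\text{ on }[L,3L]\}\big\rangle.\end{aligned}$$

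Both events imply $x<b$ on $[0,3L]$, and the second is contained in the first. Take $J=[L,2L]$ and

$$A_1=\{x<b\text{ on }[0,L],\ X<b\text{ on }[2L,3L]\}.$$

The difference of the two events is exactly $A_1\cap\{N<b\le M\}$.

Apply Eq. (13) with $\varphi$ supported in $(0,3L)$. The shift changes neither $Z_0^\tau$ nor $Z_{3L}$, so

$$\lambda_\tau\lambda_0(\lambda_\tau-\lambda_0)\langle\bar g_\tau h\rangle=\delta\,\big\langle g_\tau(Z_0^\tau)\,h(Z_{3L})\,\Theta_\tau\big\rangle, \tag{21}$$

where now

$$\Theta_\tau=\frac1\delta\int_{b-M\le a<b-N}\mathbf 1^a_{A_1}\,p(\xi+a)\,da.$$

By Eq. (10), $\Theta_\tau$ is bounded in every $L^q$. As in Sec. IV, $\Theta_\tau-\Lambda(M-N)/\delta\to0$ in probability, with

$$\Lambda=p_0(\xi_0+b-M)\,\mathbf 1\{X+(b-M)\varphi<b\text{ on }[0,L]\cup[2L,3L]\}.$$

If the maximum is at an end of $J$, the limiting shifted path exceeds $b$ just outside $J$. Only interior maxima therefore contribute.

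It remains to replace $g_\tau$ by $g_0$. Let $\Theta'_\tau$ be computed like $\Theta_\tau$, but with $x(0)$ replaced by $X(0)$. This changes $x(t)$ by $(X(0)-x(0))e^{-t/\tau}$. Hence $\Theta'_\tau$ obeys the same bounds and the same approximation, and $\Theta_\tau-\Theta'_\tau\to0$ in every $L^q$.

The variable $h(Z_{3L})\Theta'_\tau$ depends only on $Z_0$ and the future noise. In its average we may thus replace $g_\tau$ by $\bar g_\tau$ exactly, and then by $g_0$ with an error $o(1)$, by Eq. (20). Equation (12) and uniform integrability show that the right side of Eq. (21) is $c\delta\langle g_0(Z_0)h(Z_{3L})\Lambda\rangle+o(\delta)$. Consequently

$$\kappa_0(b)-\kappa_\tau(b)=cK\delta+o(\delta),\qquad K=\frac{\langle g_0(Z_0)h(Z_{3L})\Lambda\rangle}{L\lambda_0^3\langle g_0h\rangle}. \tag{22}$$

The number $K$ is finite. It is positive, because with positive probability $M>b$ while $X<b$ on $[0,L]\cup[2L,3L]$.

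Finally, repeat this section with $X-\delta$ in place of $x$, with $Z$ in place of $Z^\tau$, and with $N=M-\delta$. This is the white noise problem with threshold $b+\delta$. Now $(M-N)/\delta=1$, so

$$\kappa_0(b)-\kappa_0(b+\delta)=K\delta+o(\delta)$$

with the same $K$. *Together with Eq. (22), this proves Eq. (2).*

## VI. Exact rate versus Hertz approximation

The Hertz approximation of [4] treats upcrossings as independent. Its asymptotic rate is the Rice frequency $n_0$. In the original units, the stationary variances of Eq. (1) are

$$\langle v^2\rangle=\frac{D}{\gamma(1+\gamma\tau+\omega_0^2\tau^2)},\qquad \langle x^2\rangle=\frac{1+\gamma\tau}{\omega_0^2}\langle v^2\rangle.$$

Rice's formula then gives

$$\frac{n_0(\tau)}{n_0(0)}=\frac{1}{\sqrt{1+\gamma\tau}}\exp\Big(-\frac{\gamma\omega_0^4b^2\tau^2}{2D(1+\gamma\tau)}\Big)=1-\frac{\gamma\tau}{2}+O(\tau^2). \tag{23}$$

This expression has a linear term and no term of order $\tau^{3/2}$. By Eq. (2), the exact rate has the opposite structure. Weak color removes a fraction of the upcrossings of order $\tau$ without changing the escape rate at that order.

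At any fixed threshold, the Hertz approximation therefore overestimates the *change* of the rate by a factor that diverges as $\tau^{-1/2}$. This is compatible with its good accuracy for the FPT density itself, reported in [4] for $\tau=0.5$ and $\tau=1$.

The threshold shift must also be used with care at finite times. A true displacement of $b$ changes the survival probability through all maxima near $b$, including those attained at time $T$. These belong to trajectories that are about to cross with positive velocity. They do not enter $\rho(T)$, because in case 2 of Sec. IV their gains and losses cancel.

## VII. Size of the universal constant

Taking $t=0$ in Eq. (11) and using scaling, we get

$$c\le\langle\Xi(1)\rangle\int k(s)|s|^{3/2}ds. \tag{24}$$

To bound $\langle\Xi(1)\rangle$ we use a solvable problem. Let $B$ be a two-sided Brownian motion, $V(t)=B(t)+t$, and $X(t)=\int_0^tV$. Let $S(t)$ be the slope of the greatest convex minorant of $X$. Then

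$$S(t)=\sup_{t_1<t}\ \inf_{t_2>t}\ \frac1{t_2-t_1}\int_{t_1}^{t_2}V. \tag{25}$$

The value $S(0)$ lies between $\inf_{t>0}V$ and $\sup_{t<0}V$, so it has all moments. The increments of $(B,S)$ are stationary, and $\langle S(t)-S(0)\rangle=t$.

For the one-sided problem, Bertoin [19] proved the following. The minimizer of $X(t)-at$, as a function of $a\ge0$, has the increments of a driftless subordinator with Lévy measure

$$\Pi(dl)=(2\pi l^3)^{-1/2}e^{-l/2}\,dl.$$

Its jumps are the lengths of the linear pieces of the minorant. The one-sided and two-sided minorants agree for large $t$. By the renewal theorem and stationarity, the piece containing a fixed time has length distribution $l\,\Pi(dl)$, and that time is uniformly placed in it. The displacement from this time to an independent uniform point of the piece thus has density

$$\nu(w)=\int(1-|w|/l)_+\,\Pi(dl)\le\frac{4}{3\sqrt{2\pi|w|}}.$$

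Let $F=\int_0^sB$ and $r(t)=\langle FB(t)\rangle$. Then $r'(t)=s-t$ on $(0,s)$ and $r'=0$ elsewhere. By Eq. (25), adding $\lambda r$ to $V$ changes $S(t)$ by at most $|\lambda|\sup|r|$. By the bump argument, each linear piece touches $X$ only at its ends. The derivative of $S(t)$ at $\lambda=0$ is therefore the average of $r$ over the piece containing $t$. Differentiating the Cameron–Martin formula gives

$$\langle FS(t)\rangle=\int r(t+w)\,\nu(w)\,dw.$$

Put $G_t(s)=X(t+s)-X(t)-sV(t)$, so that $G_0(s)=s^2/2+F$. Riemann sums, dominated convergence and stationarity yield

$$\begin{aligned}\Big\langle\int_0^1G_t(s)\,dS(t)\Big\rangle&=\lim_{n\to\infty}n\big\langle G_0(s)\,[S(1/n)-S(0)]\big\rangle\\&=\frac{s^2}2+\int_0^s(s-w)\nu(w)\,dw\ \le\ \frac{s^2}2+\frac{16\,s^{3/2}}{9\sqrt{2\pi}}.\end{aligned} \tag{26}$$

Let $t(a)$ minimize $X(t)-at$. The substitution $a=S(t)$ turns the left side into

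$$\int\big\langle G_{t(a)}(s)\,\mathbf 1\{0<t(a)<1\}\big\rangle\,da.$$

Here $G_{t(a)}\ge0$ and $\int P(0<t(a)<1)\,da=1$. For each fixed $a$, Eq. (5) applies to the process $at-X(t)$ on the event $0<t(a)<1$. Divide Eq. (26) by $s^{3/2}$ and let $s\to0$. Fatou's lemma gives $\langle\Xi(1)\rangle\le16/(9\sqrt{2\pi})$. Evaluating the integral in Eq. (24), we arrive at

$$0<c\le\frac{16}{9e\sqrt{2\pi}}\Big[\Gamma(\tfrac52)+\sum_{n=0}^\infty\frac1{n!\,(n+\frac52)}\Big]<0.57. \tag{27}$$

## VIII. Summary

We have determined how the linear resonate-and-fire model with Ornstein–Uhlenbeck noise approaches its white noise limit. The counterpart of the Milne length is $c\sqrt{2D}\,\tau^{3/2}$. The constant $c$, defined in Eq. (11), is the same for every threshold and for underdamped and overdamped oscillators.

For the asymptotic escape rate, this length acts as a displacement of the threshold. For the survival probability and the mean interval after a sharp reset, it acts only on grazing trajectories. It then comes in addition to a delay and a change of the reset, both of order $\tau$.

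We have not found $c$ in closed form. The expansions hold at fixed parameters, and we do not claim uniformity as the friction or the threshold tends to infinity. The FPT density is controlled only in the integrated form of Eq. (3). Equations (3) and (4) assume, as in [4], that the noise is reset after each spike.

## References

1. C. R. Doering, P. S. Hagan, and C. D. Levermore, Phys. Rev. Lett. **59**, 2129 (1987); M. M. Kłosek and P. S. Hagan, J. Math. Phys. **39**, 931 (1998).
2. N. Brunel and S. Sergi, J. Theor. Biol. **195**, 87 (1998); N. Fourcaud and N. Brunel, Neural Comput. **14**, 2057 (2002); J. Schuecker, M. Diesmann, and M. Helias, arXiv:1411.0432 and arXiv:1410.8799.
3. E. M. Izhikevich, Neural Networks **14**, 883 (2001).
4. T. Verechtchaguina, I. M. Sokolov, and L. Schimansky-Geier, Phys. Rev. E **73**, 031108 (2006); arXiv:physics/0512081.
5. T. Schwalger, Biol. Cybern. **115**, 539 (2021); arXiv:2109.07416.
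6. S. Rawat, F. Morone, D. J. Heeger, and S. Martiniani, arXiv:2605.25278.
7. A. Archambault, C. Crauste-Thibierge, A. Imparato, S. Ciliberto, and L. Bellon, arXiv:2607.01405.
8. S. J. B. Einchcomb and A. J. McKane, arXiv:cond-mat/9410071.
9. S. Asmussen, P. Glynn, and J. Pitman, Ann. Appl. Probab. **5**, 875 (1995); J. Ivanovs, Ann. Appl. Probab. **28**, 912 (2018).
10. C. Mönch, arXiv:2607.21374.
11. P. Greenwood and J. Pitman, Adv. Appl. Probab. **12**, 893 (1980); H. Tanaka, Tokyo J. Math. **12**, 159 (1989).
12. P. Groeneboom, G. Jongbloed, and J. A. Wellner, Ann. Probab. **27**, 1283 (1999).
13. J. Duraj, M. Bär, and V. Wachtel, arXiv:2007.13211.
14. Y. Isozaki and S. Watanabe, Proc. Japan Acad. Ser. A **70**, 271 (1994).
15. V. I. Bogachev, *Gaussian Measures* (AMS, Providence, 1998).
16. L. Hörmander, Acta Math. **119**, 147 (1967).
17. E. Nelson, J. Funct. Anal. **12**, 211 (1973).
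18. H. H. Schaefer, *Banach Lattices and Positive Operators* (Springer, Berlin, 1974), Theorem V.6.6.
19. J. Bertoin, Commun. Math. Phys. **193**, 397 (1998).
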